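# Maximizing diversity for every cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intra-cluster dispersion, each of several overlapping clusters selects a set of points, the sets must be disjoint, and the sum of their dispersions is maximized. An optimal solution may leave some clusters with nothing. We ask whether diversity can be provided to all clusters at once. For the weighted geometric mean of the dispersions (Nash welfare) we give a deterministic 4.25-approximation, with arbitrary overlaps, budgets and metrics. Known algorithms for Nash welfare do not apply, because dispersion is supermodular. Our main tool is a rounding theorem: a fractional assignment of pairs of points can be made integral while every distance shrinks by a factor of at most 2. For the smallest dispersion, this gives an optimal 2-approximation when the budgets are 2. With budgets $b$ it is NP-hard to beat the factor $b-1$, even on a line. We also show that a modular quality function makes Nash welfare inapproximable, unless every cluster is required to select two points, in which case a constant factor is again possible.

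## 1 Introduction

The *dispersion* of a set of points in a metric space is the sum of their pairwise distances. Selecting a set of given size with large dispersion is a standard model of diversity. It admits a 2-approximation [16], also when a submodular quality function is added to the objective [4].

Zhang and Gionis [23] extended the model to data that form overlapping clusters. In their example, each community in a social network is described by a diverse set of its own hashtags, and no hashtag may be used twice. They maximize the sum of the dispersions of the selected sets, with a greedy algorithm that adds two points at a time.

A sum, however, does not protect any single community. Suppose that two clusters consist of the same four points, at mutual distance 1, and that each may select up to four. An even split has total dispersion 2, while giving everything to one cluster has total dispersion 6. The optimum thus leaves one community without a description.

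In this paper we ask whether *every* cluster can be given a diverse set. We consider the two standard formulations, which maximize the geometric mean and the minimum of the dispersions. Both have been studied at length for valuations with diminishing returns. Dispersion behaves in the opposite way: one point is worth nothing, and $k$ equidistant points are worth $\binom k2$. Even with budgets 2, each cluster needs two matching items, as in three-dimensional matching.

Our key observation is that the triangle inequality removes this obstacle at the price of a factor 2. At an extreme point of the natural linear program, some cluster uses at most two pairs. Two pairs can always be rearranged into two *independent* choices of a single point, so that no outcome loses more than half of the distance. Repeating this step leaves a bipartite matching problem.

Our contributions are the following.

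- We prove a factor-2 rounding theorem for assignments of pairs (Theorem 4.2). The factor is optimal.
- We give a $(\gamma+\varepsilon)$-approximation for weighted Nash welfare, where $\gamma=8/(e\ln 2)<4.25$ (Theorem 5.5). Each cluster may have its own metric.
- With a modular quality function, we show that no finite ratio is possible unless P = NP. If every cluster must select at least two points, we obtain the ratio 8.87 (Theorem 6.1).
- For the minimum dispersion, we show that the approximation threshold is exactly 2 for budgets 2, and lies between $b-1$ and $b(b-1)$ for budgets $b$. We also give a factor 4 with an additive loss (Theorems 7.1 and 7.2).

Section 2 discusses related work and Section 3 defines the problems. Section 4 proves the rounding theorem. Sections 5 and 6 treat Nash welfare without and with a quality function, and Section 7 treats the minimum. We conclude in Section 8. The hardness proofs are in the Appendix.

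## 2 Related work

Hassin et al. [16] relate dispersion to matchings, and use this to select several subsets with a large total dispersion. Gollapudi and Sharma [15] absorb a modular quality function into the metric. We use both ideas. Work on fair diversity, such as that of Moumoulidou et al. [20], selects one set under group quotas. To our knowledge, neither of our objectives has been studied for the model of Zhang and Gionis [23].

For additive valuations, Cole and Gkatzelis [9] gave the first constant factor for Nash welfare. Barman et al. [2] obtained $e^{1/e}+\varepsilon$, which was recently improved by Viswanathan [22]. Constant factors are also known for submodular valuations [19], including the weighted case [12], and for subadditive valuations with demand queries [10]. Chen et al. [8] treat the weighted subadditive case. All these valuations are complement-free. No such function approximates dispersion within any factor, since dispersion vanishes on singletons.

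The closest algorithm to ours is that of Feng and Li [13] for weighted additive valuations. It sorts fractional items into unit groups, following Shmoys and Tardos [21]. Feng, Hu and Li [11] give a compact relaxation for it. Section 5 follows this scheme, with pairs in the role of items. The step that is new is the rounding of the pairs, which no longer form a bipartite matching. It is an iterative method [17], and its counting argument is of the kind used by Chan and Lau [6] for hypergraph matching.

Maximizing the minimum of additive valuations is the Santa Claus problem [1, 3], for which new lower bounds were announced recently [25]. Our reduction does not use them. It starts from shortest paths with vector costs [5], and gives an explicit dependence on the budget.

## 3 Notation and problem definition

We are given a ground set $U$ of $n$ elements and clusters $C_1,\dots,C_m\subseteq U$, which may overlap. Cluster $j$ has an integer budget $2\le b_j\le n$, a metric $d_j$ on $C_j$, and a weight $\omega_j>0$, where $\sum_j\omega_j=1$. In [23] all clusters share one metric, and so they do in all our hardness results. We write $\delta_j$ and $\Delta_j$ for the smallest and largest distance between distinct elements of $C_j$.

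A *pair* is a set of two elements. For $S\subseteq C_j$ let
$$d_j(S)=\sum_{\{u,v\}\subseteq S}d_j(u,v),\qquad\text{and}\qquad \sigma_j(S)=\frac{d_j(S)}{|S|-1}\quad\text{if }|S|\ge2 .$$
A *selection* consists of pairwise disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$. It is *complete* if $|S_j|\ge2$ for all $j$. We study two problems over selections:
$$\text{Nash-ICD:}\ \ \max\prod_j d_j(S_j)^{\omega_j},\qquad\qquad \text{MaxMin-ICD:}\ \ \max\,\min_j d_j(S_j).$$
Both objectives are positive exactly on complete selections. Whether one exists is a bipartite matching question, so we assume that it does.

All input numbers are rational. Logarithms are computed to polynomially many bits, and the resulting error is absorbed in $\varepsilon$.

We need one standard consequence of the triangle inequality (see [16]).

**Lemma 3.1.** *If a set $S$ of size $s$ contains disjoint pairs $f_1,\dots,f_q$, then $d(S)\ge(s-q)\sum_t d(f_t)$. In particular, $\sigma(S)\ge d(f)$ for every pair $f\subseteq S$.*

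*Proof.* The two distances from any element to the elements of $f_t$ sum to at least $d(f_t)$. Hence the four distances between $f_t$ and $f_{t'}$ sum to at least $2\max\{d(f_t),d(f_{t'})\}\ge d(f_t)+d(f_{t'})$. We can therefore count $d(f_t)$ once for $f_t$ itself, once for each of the other $q-1$ pairs, and once for each of the $s-2q$ remaining elements. ∎

**Complexity.** For $m=1$ both problems are the classical dispersion problem. No ratio $2-\varepsilon$ is possible for it under the planted-clique assumption [4] or the Exponential Time Hypothesis [14].

## 4 Selecting pairs

Greedy selection fails for our objectives even with budgets 2. On the real line, let $C_1=\{0,2,3\}$ and $C_2=\{3,4,4+\eta\}$. Taking the farthest pair first gives $\{0,3\}$ to the first cluster and leaves the second with dispersion $\eta$. Yet the selection $\{0,2\},\{3,4\}$ has dispersions 2 and 1.

**Proposed method.** We round a fractional solution instead, in a setting general enough for the later sections.

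A *request* $i$ has a list of *options*, and each option $o$ has a reward $c_i(o)$. The options of a *single request* are singletons. The options of a *pair request* are pairs, and the request comes with a metric $d_i$ on their elements. A *fractional solution* gives each request a probability distribution $x_i$ on its options, so that the *load* $\sum_i\sum_{o\ni v}x_i(o)$ of each element $v$ is at most 1. Its reward is $\sum_i\sum_o x_i(o)c_i(o)$.

---

**Algorithm 1: SplitPairs**

**Input:** requests and a fractional solution $x$.

While some request remains:

1. Delete the options of mass zero. Replace $x$ by an extreme fractional solution of maximum reward, and again delete the options of mass zero.
2. If some request has only one option, assign that option to it and remove the request.
3. Otherwise, take a pair request $i$ with exactly two options $o=\{u,v\}$ and $o'=\{u',v'\}$. Name the elements so that $(v,v')$ minimizes $d_i$ over $o\times o'$. Replace $i$ by two single requests:
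   - the *leader*, whose options $\{u\},\{u'\}$ have the masses and rewards of $o,o'$;
   - the *follower*, whose options $\{v\},\{v'\}$ have the masses of $o,o'$ and reward 0.

---

If $o$ and $o'$ intersect, then $v=v'$, and the follower has one option of mass 1. We first show that the algorithm can always proceed.

**Lemma 4.1.** *After Step 1, some request has one option, or some pair request has two.*

*Proof.* Let there be $n_1$ single requests and $n_2$ pair requests. If the claim fails, there are at least $2n_1+3n_2$ positive variables. At an extreme point, their number equals the rank of the tight constraints restricted to these variables. The tight constraints are the $n_1+n_2$ equations $\sum_o x_i(o)=1$ and the constraints of the elements of load 1.

The total load is $n_1+2n_2$, so at most that many elements have load 1. If exactly that many do, they carry all the load. The sum of their rows is then the sum of the rows of the single requests plus twice the sum of the rows of the pair requests, which is a linear dependency. In both cases the rank is at most $2n_1+3n_2-1$, a contradiction. ∎

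**Theorem 4.2.** *Given a fractional solution $x$, one can compute in polynomial time, for each request $i$, an option $o_i$ with $x_i(o_i)>0$, called its label, and a set $f_i$, such that:*

1. *the sets $f_i$ are pairwise disjoint;*
2. *for a single request, $f_i=o_i$;*
3. *for a pair request, $f_i$ is a pair of elements that occur in its options, and $d_i(f_i)\ge d_i(o_i)/2$;*
4. *$\sum_i c_i(o_i)$ is at least the reward of $x$.*

*Proof.* Run Algorithm 1. Each iteration decreases $n_1+3n_2$, so the running time is polynomial. Step 3 changes neither the loads nor the reward. The elements assigned in Step 2 receive load 1 from the removed request, so they occur in no other option, now or later. Hence the assigned options are disjoint, and their total reward is at least the initial reward of $x$.

For an original request that is never split, let $o_i=f_i$ be its assigned option. For a split request, let $f_i$ consist of the elements assigned to its leader and its follower. Let $o_i=o$ if the leader receives $u$, and $o_i=o'$ if it receives $u'$. Properties 1, 2 and 4 follow.

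For property 3, suppose that the leader receives $u$. Then $f_i$ is $o$ or $\{u,v'\}$. By the choice of $(v,v')$,
$$d_i(u,v)\le d_i(u,v')+d_i(v',v)\le2\,d_i(u,v').$$
The case of $u'$ is symmetric. ∎

**Corollary 4.3.** *If all budgets are 2, then MaxMin-ICD has a 2-approximation and Nash-ICD has a $(2+\varepsilon)$-approximation.*

*Proof.* Make each cluster a pair request. For MaxMin-ICD, allow only pairs at distance at least $T$, where $T$ is the largest distance for which a fractional solution exists. For Nash-ICD, allow every pair $p\subseteq C_j$ with reward $\omega_j\ln d_j(p)$, and start from a fractional solution of maximum reward. ∎

**Remark 4.4.** The factor 2 in Theorem 4.2 is optimal. Give one request the options $\{1,2\},\{3,4\}$ and another the options $\{1,3\},\{2,4\}$, each with mass $1/2$. In the metric of each request, let its own options have distance 2 and all other pairs distance 1. Any two disjoint pairs leave one of the requests with distance 1.

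## 5 Maximizing Nash welfare

We now allow arbitrary budgets. We use the factorization $d_j(S)=(|S|-1)\,\sigma_j(S)$ and bound the logarithms of the two factors separately.

**The relaxation.** Let $P$ be the polytope with a variable $x_j(p)\ge0$ for each cluster $j$ and pair $p\subseteq C_j$, and with the constraints
$$\sum_j\sum_{p\ni v}x_j(p)\le1\quad(v\in U),\qquad\qquad 2\le k_j\le b_j,\quad\text{where } k_j:=2\sum_p x_j(p).$$
A complete selection $O$ defines a point $x^O\in P$, which puts mass $1/(|O_j|-1)$ on each pair inside $O_j$. At this point $k_j=|O_j|$ and $\sum_p x^O_j(p)d_j(p)=\sigma_j(O_j)$.

Let $\varphi(r)=r$ for $0\le r\le1$, and $\varphi(r)=1+\ln r$ for $r\ge1$. This function is increasing and concave, and $\varphi(r)\ge1+\ln r$ for all $r>0$. For $\theta>0$ define
$$L_j(x,\theta)=\ln\theta-1+\sum_p x_j(p)\,\varphi\big(d_j(p)/\theta\big),$$
which is affine in $x$.

**Lemma 5.1.** *For every complete selection $O$ and every $\theta>0$, we have $L_j(x^O,\theta)\ge\ln\sigma_j(O_j)$.*

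*Proof.* Let $\sigma=\sigma_j(O_j)$. By Lemma 3.1, $d_j(p)\le\sigma$ for all pairs $p\subseteq O_j$. Since $\varphi$ is concave and $\varphi(0)=0$, we get $\varphi(d_j(p)/\theta)\ge(d_j(p)/\sigma)\,\varphi(\sigma/\theta)$. The sum in $L_j$ is therefore at least $\varphi(\sigma/\theta)\ge1+\ln(\sigma/\theta)$. ∎

**Proposed method.** We turn a point of $P$ into requests as follows.

---

**Algorithm 2: GroupPairs**

**Input:** $x\in P$.

1. For each cluster $j$, write $k_j/2=q+\tau$, with $q\ge1$ an integer and $0\le\tau<1$. Lay the masses $x_j(p)$ along the interval $[0,q+\tau]$, in order of non-increasing distance.
2. For $t=1,\dots,q$, make the mass in $[t-1,t]$ a pair request with metric $d_j$. Call it *group $t$*.
3. Call the mass in $[q,q+\tau]$ the *remainder*. Give the mass of each of its pairs to both elements of the pair. This yields element mass $2\tau<2$.
4. If $2\tau\ge1$, make one unit of this mass a single request. If positive mass is left, it equals $k_j-\lfloor k_j\rfloor$. Complete it to one unit with a new dummy element, and call the result the *optional* request of $j$.
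5. Apply Theorem 4.2 to the requests of all clusters. Let $S_j$ be the union of the sets $f_i$ of cluster $j$, without the dummy.

---

The loads of the elements of $U$ are unchanged, so Theorem 4.2 applies. The size $|S_j|$ is $\lceil k_j\rceil$ if an optional request of $j$ receives an element of $U$, and $\lfloor k_j\rfloor$ otherwise. Thus the output is a complete selection. We will choose the rewards in Lemma 5.4. The next two lemmas hold for any rewards.

Fix a cluster and drop its index. Let $\ell_t$ be the smallest distance in group $t$, and let $w_t$ be the distance of its label. Let $R$ be the sum of mass times distance over the remainder. Put
$$X=w_1,\qquad Z=w_2+\dots+w_q+R,\qquad y=\ell_1+\dots+\ell_q+R .$$
Note that $y$ depends only on $x$.

**Lemma 5.2.** *We have $Z\le y\le X+Z$, and $\sigma(S)\ge\max\{X/2,\ (X+Z)/4\}$.*

*Proof.* The first claim follows from $w_{t+1}\le\ell_t\le w_t$. The set $S$ contains disjoint pairs $f_1,\dots,f_q$ with $d(f_t)\ge w_t/2$. Lemma 3.1 gives $\sigma(S)\ge X/2$. With $s=|S|$ and $W=\sum_t w_t$, it also gives
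$$\sigma(S)\ge\frac{s-q}{2(s-1)}\,W .$$
Since $R\le\tau w_q\le\tau W/q$, we have $X+Z=W+R\le W(q+\tau)/q$. It remains to check that
$$2q(s-q)\ge(s-1)(q+\tau).$$

- If $s=2q$, then $\tau<1/2$, and $2q^2\ge(2q-1)(q+\frac12)$.
- If $s=2q+1$, then $2q(q+1)\ge2q(q+\tau)$.
- If $s=2q+2$, then $2q(q+2)\ge(2q+1)(q+1)$, because $q\ge1$. ∎

**Lemma 5.3.** *Let $\theta=y/\ln2$ and $\rho=\ln\theta-1+\varphi(X/\theta)+Z/\theta$. Then $\ln\sigma(S)\ge\rho-\ln\gamma$, where $\gamma=8/(e\ln2)$.*

*Proof.* The claim is invariant under scaling of the metric, so let $\theta=1$ and $y=\beta:=\ln2$. Put
$$M=\max\{X,(X+Z)/2\},\qquad c=\ln(\gamma/2)=2\beta-1-\ln\beta=0.752\ldots$$
By Lemma 5.2, it suffices to prove $\rho-\ln M\le c$, given that $Z\le\beta\le X+Z$.

If $X\ge1$, then $\rho=\ln X+Z$, so $\rho-\ln M\le\beta<c$.

If $\beta\le X<1$, then $\rho-\ln M\le(X-\ln X)+\beta-1$. The right side decreases in $X$ on this range, and equals $c$ at $X=\beta$.

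If $X<\beta$, then $Y=X+Z$ lies in $[\beta,2\beta]$, and $\rho-\ln M\le Y-1-\ln(Y/2)$. The right side is convex in $Y$, and equals $c$ at both endpoints. ∎

Let $\Theta_j$ consist of the numbers $\delta_j(1+\varepsilon)^i$ for $i=0,1,\dots$, up to the first one that reaches $n\Delta_j$. This set has polynomial size.

**Lemma 5.4.** *Let $x\in P$, and let $A:[2,n]\to\mathbb R$ be affine between consecutive integers. With suitable rewards, Algorithm 2 returns a complete selection with $|S_j|\ge\lfloor k_j\rfloor$ and*
$$\sum_j\omega_j\big(\ln\sigma_j(S_j)+A(|S_j|)\big)\ \ge\ \sum_j\omega_j\Big(\min_{\theta\in\Theta_j}L_j(x,\theta)+A(k_j)\Big)-\ln\gamma-\varepsilon .$$

*Proof.* Let $\theta_j=y_j/\ln2$. Give a pair $p$ in a group of cluster $j$ the reward $\omega_j\varphi(d_j(p)/\theta_j)$. Give every element of $U$ in the optional request of $j$ the reward $\omega_j(A(\lceil k_j\rceil)-A(\lfloor k_j\rfloor))$. All other rewards are 0. Define the constant
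$$K=\sum_j\omega_j\big(\ln\theta_j-1+R_j/\theta_j+A(\lfloor k_j\rfloor)\big).$$

The distances in groups $2,\dots,q$ and in the remainder are at most $\ell_1\le y_j\le\theta_j$. On these distances $\varphi(d/\theta_j)=d/\theta_j$. Hence the fractional reward plus $K$ equals $\sum_j\omega_j(L_j(x,\theta_j)+A(k_j))$. For the same reason, the reward of the labels plus $K$ equals $\sum_j\omega_j(\rho_j+A(|S_j|))$. By Theorem 4.2 the second sum is at least the first, and by Lemma 5.3 we have $\ln\sigma_j(S_j)\ge\rho_j-\ln\gamma$.

Finally, $\delta_j\le y_j\le(n/2)\Delta_j$, so $\delta_j\le\theta_j\le n\Delta_j$. Some $\theta\in\Theta_j$ therefore lies in $[\theta_j,(1+\varepsilon)\theta_j]$. As $\varphi$ is increasing, $L_j(x,\theta)\le L_j(x,\theta_j)+\varepsilon$. ∎

**Theorem 5.5.** *Nash-ICD has a deterministic $(\gamma+\varepsilon)$-approximation, where $\gamma=8/(e\ln2)<4.25$. The running time is polynomial in the input size and $1/\varepsilon$.*

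*Proof.* Let $A$ interpolate $s\mapsto\ln(s-1)$ linearly between integers. Solve
$$\max\ \sum_j\omega_j\big(z_j+A(k_j)\big)\qquad\text{subject to}\quad x\in P,\quad z_j\le L_j(x,\theta)\ \text{ for all } j \text{ and }\theta\in\Theta_j .$$
Since $A$ is concave and piecewise linear, this is a linear program of polynomial size.

Let $O$ be an optimal selection, of value OPT. By Lemma 5.1, the point $x^O$ with $z_j=\ln\sigma_j(O_j)$ is feasible, and its value is $\ln\mathrm{OPT}$. Now round an optimal point by Lemma 5.4. Since $\ln\sigma_j(S_j)+A(|S_j|)=\ln d_j(S_j)$, we obtain
$$\sum_j\omega_j\ln d_j(S_j)\ge\ln\mathrm{OPT}-\ln\gamma-\varepsilon .$$
Rescaling $\varepsilon$ completes the proof. ∎

## 6 Nash welfare with a quality function

Let cluster $j$ also have a modular quality function $Q_j(S)=\sum_{v\in S}Q_j(v)$, with $Q_j(v)\ge0$. Its value is now $F_j(S)=Q_j(S)+d_j(S)$, where any trade-off parameter is absorbed in the metric. A single element can now have positive value, and this changes the problem completely.

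**Theorem 6.1.** *Consider maximizing $\prod_jF_j(S_j)^{\omega_j}$.*

1. *Over all selections, it is NP-hard to decide whether the optimum is positive. This holds with budgets 2, unit distances and a common quality function.*
2. *Over complete selections, there is a deterministic polynomial-time $(\gamma e^{2/e}+\varepsilon)$-approximation, and $\gamma e^{2/e}<8.87$.*

*Proof.* Part 1 is proved in Appendix A.1. For part 2 we absorb the quality into the metric, as in [15]. The right scaling depends on the size of the selected set, which is unknown, so we use all scalings at once.

For $\kappa\in\{1,\dots,n-1\}$ and $u\ne v$, let
$$d_j^\kappa(u,v)=\kappa\,d_j(u,v)+Q_j(u)+Q_j(v).$$
This is a metric. Let $\sigma_j^\kappa$, $L_j^\kappa$ and $\Theta_j^\kappa$ be defined from it. Then $\sigma_j^\kappa(S)=\kappa\sigma_j(S)+Q_j(S)$, while $F_j(S)=(|S|-1)\sigma_j(S)+Q_j(S)$. Since $\max\{1,r\}\le e^{r/e}$ for $r\ge0$, we get
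$$\ln F_j(S)\le\ln\sigma_j^\kappa(S)+\frac{|S|-1}{e\kappa}\quad\text{for all }\kappa,\qquad\quad F_j(S)\ge\sigma^\kappa_j(S)\quad\text{if }\kappa\le|S|-1. \tag{6.1}$$

Maximize $\sum_j\omega_jz_j$ subject to $x\in P$ and
$$z_j\le L_j^\kappa(x,\theta)+\frac{k_j-1}{e\kappa}\qquad\text{for all } j,\ \kappa\text{ and }\theta\in\Theta_j^\kappa .$$
By Lemma 5.1 and the first part of (6.1), the value of this program is at least $\ln\mathrm{OPT}$.

For an optimal point put $\kappa_j=\lfloor k_j\rfloor-1$. Then $\kappa_j\ge1$ and $(k_j-1)/\kappa_j<2$. Apply Lemma 5.4 with the metrics $d_j^{\kappa_j}$ and with $A=0$. As $|S_j|-1\ge\kappa_j$, the second part of (6.1) gives
$$\sum_j\omega_j\ln F_j(S_j)\ge\sum_j\omega_jz_j-\frac2e-\ln\gamma-\varepsilon. \qquad∎$$

## 7 Maximizing the smallest dispersion

We return to pure dispersion. Our rounding gives two guarantees for the worst-off cluster.

**Theorem 7.1.**

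1. *If all budgets are at most $b$, then MaxMin-ICD has a $b(b-1)$-approximation.*
2. *Let targets $T_j\ge0$ be given, and suppose that some complete selection meets all of them. Then one can compute in polynomial time a complete selection with $d_j(S_j)\ge T_j/4-\frac38b_j\Delta_j$ for every $j$.*

*Proof.* Each set of an optimal selection contains a pair at distance at least $\mathrm{OPT}/\binom b2$. Part 1 thus follows from Corollary 4.3.

For part 2, let $B$ interpolate $s\mapsto1/(s-1)$ linearly between integers. Then $B$ is convex and $B(k)\ge1/(k-1)$. By linear programming, find $x\in P$ with
$$V_j:=\sum_px_j(p)d_j(p)\ge T_j\,B(k_j)\qquad\text{for all } j.$$
Such a point exists, because $x^O$ is one whenever $O$ meets the targets. Run Algorithm 2 with zero rewards, and fix a cluster.

The average distance is at most $\Delta$ in group 1, and at most $\ell_t$ in group $t+1$. Hence $V\le\Delta+y$, and Lemma 5.2 gives $\sigma(S)\ge(V-\Delta)/4$. We also have $|S|-1\ge k-2\ge0$ and $V\le k\Delta/2$. Therefore
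$$4\,d(S)\ge(k-2)(V-\Delta)=(k-1)V-V-(k-2)\Delta\ge T-\tfrac32k\Delta. \qquad∎$$

One element contributes less than $b_j\Delta_j$ to the dispersion of cluster $j$. So part 2 gives a ratio close to 4 when this bound is small compared with the target. Without such a condition, no constant ratio is possible.

**Theorem 7.2.** *Let $\varepsilon>0$ be fixed.*

1. *With budgets 2, MaxMin-ICD has no $(2-\varepsilon)$-approximation unless P = NP.*
2. *With budgets $b$, for any fixed $b\ge3$, it has no $(b-1-\varepsilon)$-approximation unless P = NP.*
3. *With arbitrary budgets, it has no $o\big(\log^2n/(\log\log n)^4\big)$-approximation unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

*Parts 2 and 3 hold for points on the real line.*

The proof is in Appendices A.2 and A.3.

## 8 Conclusion

Diversity can be provided to all clusters in the sense of Nash welfare, within a factor 4.25, although dispersion has strong complementarities. For the worst-off cluster, the best ratio is 2 for pairs and grows at least linearly with the budget. All our algorithms rest on one step, which replaces a choice between two pairs by two choices between points.

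Three questions remain open. The best ratio for Nash-ICD lies between 2 and 4.25. For $b\ge3$, the best ratio for MaxMin-ICD lies between $b-1$ and $b(b-1)$. Finally, we do not know whether part 2 of Theorem 6.1 extends to submodular quality functions.

## A Proofs

The first two reductions start from three-dimensional matching. We are given disjoint sets $W_1,W_2,W_3$ of equal size and a family of triples in $W_1\times W_2\times W_3$. Each $w$ lies in $r_w\ge1$ triples. It is NP-hard to decide whether some subfamily covers every $w$ exactly once.

### A.1 Proof of Theorem 6.1, part 1

We use the gadget of [18, 3]. The elements are those of $W_1\cup W_2$, of quality 0, together with $r_w-1$ *tokens* of quality 1 for each $w\in W_3$. All distances are 1. Each triple $(u,v,w)$ is a cluster of budget 2, consisting of $u$, $v$ and the tokens of $w$.

Given a perfect matching, each of its triples selects $\{u,v\}$, and every other triple selects a token. All values are then 1.

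Conversely, suppose that all values are positive. For each $w\in W_3$, some triple containing $w$ has no token, so it selects $\{u,v\}$. These triples form a perfect matching. ∎

### A.2 Proof of Theorem 7.2, part 1

For each triple $(u,v,w)$, create a new copy of $u$ and a new copy of $v$, at distance 2. Put both in the cluster $C_w$. For each $u\in W_1\cup W_2$, create $r_u-1$ *guard* clusters. Each guard consists of all copies of $u$ and one private element, at distance 2 from these copies. All other distances are 1, so we have a metric.

Given a perfect matching, each $C_w$ selects the two copies of its matched triple. Each guard selects its private element and one remaining copy. All dispersions are 2.

Conversely, suppose that all dispersions exceed 1. Then each $C_w$ selects the two copies of one triple. Each guard selects at least one copy, so the clusters $C_w$ together select at most one copy of each $u$. The selected triples form a perfect matching. ∎

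### A.3 Proof of Theorem 7.2, parts 2 and 3

In $\ell_\infty$-Shortest Path, the arcs of a directed graph have non-negative cost vectors. We seek a path from a source to a sink whose total cost has the smallest maximum coordinate. We use two known results.

- No constant ratio is possible unless P = NP. Chekuri and Khanna [7] prove this for vector scheduling, which is the case of a chain of bundles of parallel arcs. They reduce from chromatic number, so by [24] the assumption P ≠ NP suffices.
- For some constant $c>0$, the ratio $c\log^2N/(\log\log N)^4$ on inputs of size $N$ is impossible unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$ [5, Theorem 1.4].

Let $g\ge2$ be an integer. We show that a $(g-\varepsilon)$-approximation for MaxMin-ICD on the line, with budgets $g+1$, gives a $2g$-approximation for $\ell_\infty$-Shortest Path. The reduction is polynomial in $N$ and $g$. Part 2 follows with $g=b-1$. Part 3 follows with $g=\lfloor(c/2)\log^2N/(\log\log N)^4\rfloor$.

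**Colors.** A path of cost zero is easy to find, so assume that the optimum $\Lambda^*$ is positive. Trying polynomially many values, we may assume that we know $\Lambda\in[\Lambda^*,2\Lambda^*]$. Let $L$ be the number of vertices.

Delete the arcs that have a coordinate above $\Lambda$, and round all other coordinates down to multiples of $\Lambda/L$. Replace each arc by a path. This path has $h$ arcs of color $a$ if coordinate $a$ equals $h\Lambda/L$, and one more arc with a color of its own. Also delete all arcs that enter the source or leave the sink.

The optimal path now uses each color at most $L$ times. Conversely, a simple path that uses each color at most $(g-1)L$ times has original cost at most $(g-1)\Lambda+\Lambda\le2g\Lambda^*$. It suffices to find such a path.

**The instance.** For now we let elements coincide. We place:

- at position 0, a *pool* of $(g-1)L$ elements for each color, and all private elements mentioned below;
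- at position 1, an element $h_u$ for each vertex $u$ other than the source;
- at position $g$, an element $r_a$ for each arc $a$.

Each vertex $u$ other than the sink has a cluster $C_u$. It consists of $g$ private elements, $h_u$ if it exists, and $r_a$ for all arcs $a$ leaving $u$. Each arc $a=(u,v)$ has a cluster $C_a$. It consists of one private element, $r_a$, $h_v$, and the pool of the color of $a$. All budgets are $g+1$.

**The optimum is at least $g$.** Take a simple path that uses each color at most $L$ times. Every cluster selects its private elements. For each arc $a=(u,v)$ on the path, $C_u$ also selects $r_a$, and $C_a$ also selects $h_v$ and $g-1$ pool elements. Off the path, $C_u$ selects $h_u$ and $C_a$ selects $r_a$. The pools are large enough for these sets to be disjoint, and every dispersion is at least $g$.

**Dispersions above 1 yield a path.** Suppose that all dispersions exceed 1. Then every cluster selects an element outside position 0.

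The cluster of the source therefore selects $r_a$ for some arc $a$ leaving the source, with head $v$. Then $C_a$ must select $h_v$. Unless $v$ is the sink, $C_v$ must then select $r_{a'}$ for some arc $a'$ leaving $v$, and we continue in the same way. No vertex is entered twice, because only one cluster can select $h_v$, and no arc enters the source. We thus obtain a simple path to the sink.

For an arc $a$ on this path, the only selected element of $C_a$ outside position 0 is at position 1. The dispersion of $C_a$ is therefore the number of its selected elements at position 0. It exceeds 1, so $C_a$ selects a pool element. Hence the path uses each color at most $(g-1)L$ times.

**Distinct points.** Finally, move each element by less than $\eta/n^2$, so that all positions are distinct. Every dispersion changes by less than $\eta$. A $(g-\varepsilon)$-approximation then returns a selection whose dispersions, measured before the move, are at least $(g-\eta)/(g-\varepsilon)-\eta$. This exceeds 1 for $\eta=\varepsilon/(2g+2)$, so the argument above produces the required path. ∎
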